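# Minimax power of nonparametric tests for small type I errors

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10, 62G20.

*Key words and phrases.* Minimax hypothesis testing, signal detection, rejection ratio, strong converse, adaptation.

**Abstract.** In the Gaussian sequence model we test a zero mean, at level $\alpha$, against a compact ellipsoid with an $l^2$-ball removed. For Sobolev ellipsoids and $\alpha\to0$, Ingster and Suslina found the radius of the ball below which the minimax power tends to zero. We study the power below that radius by comparing it with $\alpha$.

For every compact ellipsoid and every level, the logarithm of the ratio of minimax power to $\alpha$ equals the value $\Gamma$ of an explicit extreme problem, up to $O(1+\Gamma^{3/4})$. For a Sobolev ellipsoid of smoothness $\sigma$ and size $R\ge1$, with $L=\log\alpha^{-1}\to\infty$, the ratio moves away from 1 at radii of order
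$$\min\{(RL^{-\sigma})^{1/(4\sigma+1)},\ (RL^{-\sigma})^{1/(2\sigma+1)}\},$$
and we obtain its sharp asymptotics there. If $L\gg\log\log(RL)$, we also find the sharp boundary for $\sigma$ unknown in a compact interval. Adaptation has a price at all such levels.

## 1 Introduction

### 1.1 Model

We observe
$$X_i=v_i+\xi_i,\qquad i=1,2,\dots,\tag{1.1}$$
with independent standard Gaussian $\xi_i$, and test $H_0:v=0$ against $H_1:v\in V\subset l^2$. A test $\psi$ takes values in $[0,1]$. The minimax type II error probability $\beta(V,\alpha)$ is given by
$$1-\beta(V,\alpha)=\sup_{\psi:\,E_0\psi\le\alpha}\ \inf_{v\in V}E_v\psi .$$

Ingster and Suslina [9] studied $\beta(V,\alpha)$ as $\alpha\to0$, up to an additive $o(1)$. They call the hypotheses nondistinguishable if $\beta=1-\alpha+o(1)$. This makes no difference between power $\alpha$, which needs no observations, and power $\sqrt\alpha$. To see how far their lower bounds can be strengthened, we study the *gain*
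$$G=G(V,\alpha)=\log\frac{1-\beta(V,\alpha)}{\alpha},\qquad 0\le G\le L:=\log\alpha^{-1}.\tag{1.2}$$

The quantity $e^G$ is the minimax version of the rejection ratio of [1]. Suppose a detector is applied to many records, of which a fraction $p$ contain a signal. At level $\alpha$, the best guaranteed ratio of expected true alarms to expected false alarms is $e^Gp/(1-p)$.

### 1.2 Alternatives of interest

Let $0<a_1\le a_2\le\dots\to\infty$ and $0<\rho<R/a_1$. We consider
$$V=\Big\{v:\ \sum v_i^2\ge\rho^2,\ \ \sum a_i^2v_i^2\le R^2\Big\}.\tag{1.3}$$
In the *Sobolev case* $a_i=i^\sigma$, $\sigma>0$, we write $V=V(\rho,R,\sigma)$ and introduce the effective dimension
$$N=(R/\rho)^{1/\sigma}.$$
In asymptotic statements $\rho$, $R$ and $\alpha$ may all vary. Constants are absolute for general ellipsoids. In the Sobolev case they may depend on $\sigma$, and are uniform over compact subsets of $(0,\infty)$.

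### 1.3 Structure of the paper

Section 2 reviews earlier work, and Section 3 states the results.

Theorem 3.1 gives sharp asymptotics for gains that are not too large. Theorem 3.2 derives from it the Sobolev boundary between $G\to0$ and $G\to\infty$. This boundary decreases as $\alpha$ decreases, and changes form at the critical level $\alpha=\exp(-R^{1/\sigma})$. Beyond that level the weighted chi-square tests of [9] do not attain it (Proposition 3.1). Theorem 3.3 covers all ellipsoids, radii and levels. Theorem 3.4 treats unknown smoothness.

The extreme problems are studied in Section 4 and the theorems are proved in Section 5. The words "lower bounds" and "upper bounds" refer to $\beta$. We do not treat the sup-norm alternatives of [9].

## 2 Previous results

### 2.1 Distinguishability conditions and sharp asymptotics

For fixed $\alpha$ in the Sobolev case, Ermakov [3] proved that $\beta=\Phi(T_\alpha-u)+o(1)$ as $R\to\infty$. Here $\Phi(T_\alpha)=1-\alpha$ and $u^2=\inf_V\frac12\sum v_i^4$; see also [8]. Put
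$$k(x)=\tfrac12\big(x-\log(1+x)\big),\qquad K^2=\inf_{v\in V}\sum k(v_i^2).\tag{2.1}$$
For $\alpha\to0$ and $R^{1/(4\sigma+1)}\ll\rho\ll R^{1/(2\sigma+1)}$, Theorem 3.1 of [9] gives
$$\beta=\Phi(\sqrt{2L}-\sqrt2K)+o(1).\tag{2.2}$$
Together with Theorems 3.2 and 3.3 of [9], this places the transition of the power from 0 to 1 at
$$\rho\asymp\max\{(RL^{\sigma})^{1/(4\sigma+1)},\ \sqrt L\}.\tag{2.3}$$

Small error probabilities in the moderate deviation zone were studied by Ermakov [4], [5] and by Ji and Nussbaum [10]. Kim [11] obtained separation rates for arbitrary prescribed errors with $\alpha+\beta$ bounded away from 1. Our subject is the complementary case $\alpha+\beta\to1$.

### 2.2 Adaptive rates

For fixed $\alpha$, not knowing $\sigma$ multiplies the separation radius by $(\log\log R)^{\sigma/(4\sigma+1)}$, see Spokoiny [14]. In the setting of Corollary 3.4 and Theorem 3.9 of [9], this price disappears once $L\gg\log\log R$.

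### 2.3 Strong converse exponents

For two simple i.i.d. hypotheses, the exponential rate of a vanishing power was found by Han and Kobayashi [7]. It can be expressed through Rényi divergences of order above one. See [2] for finite-sample bounds and [12], [15] for composite hypotheses in the setting of repeated observations.

Our formula (3.7) has the same form, and Lemma 5.1 (2) is the usual Hölder argument of that theory. The work lies in finding priors supported on (1.3) and tests that match them uniformly over $V$. I know of no earlier evaluation of (1.2) for ellipsoids in the zone of vanishing power.

Three further devices are borrowed. Random-sign priors are Ingster's, see [8]. Conditioning a Gaussian ensemble and bounding the indicator of the condition by an exponential follows Gallager [6]. The randomization in (3.1) is the randomized Markov inequality, see [13].

## 3 Main results

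For a finitely supported sequence $c_i\ge0$, set
$$\Lambda_c=\frac12\sum\Big(\frac{c_iX_i^2}{1+c_i}-\log(1+c_i)\Big),\qquad \psi_c=\min(1,\alpha e^{\Lambda_c}).\tag{3.1}$$
Thus $\Lambda_c$ is the log-likelihood ratio of $\prod\mathcal N(0,1+c_i)$ to $P_0$, as in (3.11) of [9]. We choose $c$ differently.

### 3.1 Sharp asymptotics for not too large gain

Consider the extreme problem
$$\Gamma_0=\frac12\sup\Big\{\inf_{v\in V}\sum c_iv_i^2:\ \ c_i\ge0,\ \ \sum k(c_i)\le L\Big\}.\tag{3.2}$$
By Lemma 4.1, its solution has the form $c_i=A(1-a_i^2/B)_+$.

**Theorem 3.1** *For any alternative (1.3) and any $\alpha\in(0,1)$, let $c$ solve (3.2) and put $\kappa=(1+c_1)(1+\Gamma_0)/L$. Then*
$$0\le\Gamma_0-G\le32\,\kappa^{1/3}(1+\Gamma_0).$$

We prove this in Section 5.2.

### 3.2 Distinguishability conditions in the Sobolev case

Define
$$J(A)=\int_0^1k\big(A(1-x^{2\sigma})\big)dx,\qquad \Psi_\sigma(x)=\frac12\max_{y\ge1}\,(1-y^{-2\sigma})J^{-1}(x/y).\tag{3.3}$$
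We show in Section 4.2 that $\Psi_\sigma(x)\asymp\sqrt x+x$ and
$$\Psi_\sigma(x)\sim\Big(\frac{2(2\sigma+1)\,x}{(4\sigma+1)^{1+1/(2\sigma)}}\Big)^{1/2}\quad(x\to0),\qquad \Psi_\sigma(x)\sim\frac{x}{(2\sigma+1)^{1/(2\sigma)}}\quad(x\to\infty).\tag{3.4}$$
Set
$$\gamma=\rho^2\,\Psi_\sigma(L/N),\qquad \zeta=RL^{-\sigma},\qquad \rho^*=\min\{\zeta^{1/(4\sigma+1)},\zeta^{1/(2\sigma+1)}\}.\tag{3.5}$$

**Theorem 3.2** *Let $V=V(\rho,R,\sigma)$, $R\ge1$ and $\alpha\to0$.*

*(1) If $N\to\infty$ and $\gamma=o(\min(L,N))$, then $G=(1+o(1))\gamma+o(1)$, uniformly over $\sigma$ in compact subsets of $(0,\infty)$.*

*(2) If $\rho\asymp\rho^*$, then $\gamma\asymp1$ and*
$$1-\beta(V,\alpha)\sim\alpha\,e^{\gamma}.$$

*(3) The ratio $(1-\beta(V,\alpha))/\alpha$ tends to $1$ iff $\rho/\rho^*\to0$, and tends to $\infty$ iff $\rho/\rho^*\to\infty$.*

We prove this in Section 5.3.

**Remark 3.1** If the Gaussian formula $1-\beta\approx\Phi(u-T_\alpha)$ held with relative accuracy, it would give $G\approx u\sqrt{2L}$ at the boundary. This is $\gamma$ with $\Psi_\sigma$ replaced by its first asymptote in (3.4). Since $L/N=(\rho/\zeta)^{1/\sigma}$, the prediction is correct at $\rho\asymp\rho^*$ when $L\ll R^{1/\sigma}$. When $L\gg R^{1/\sigma}$, it is too small by a factor of order $\sqrt{L/N}\to\infty$.

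**Remark 3.2** Periodic Sobolev balls in white noise of level $\varepsilon\to0$ correspond to $a_i\asymp i^\sigma$ and $R\asymp1/\varepsilon$, with $L_2$-radius $\varepsilon\rho$. By inclusion of the alternatives, part (3) holds for them with the $L_2$-rate
$$\min\{(\varepsilon^4/L)^{\sigma/(4\sigma+1)},\ (\varepsilon^2/L)^{\sigma/(2\sigma+1)}\}.$$
For comparison, the rate (3.36) of [9] is $(\varepsilon^4L)^{\sigma/(4\sigma+1)}$.

For $L\gg R^{1/\sigma}$ the familiar weights lose even the rate.

**Proposition 3.1** *In the Sobolev case let $N\to\infty$ and $1<n=O(N)$. For any threshold $T$, the test $\psi=\mathbf 1\{\sum(1-(i/n)^{2\sigma})_+X_i^2>T\}$ satisfies*
$$\inf_{v\in V}E_v\psi\le e^{O(\rho^2)}E_0\psi .$$

We prove this in Section 5.4. The tests (2.19) and (3.11) of [9] have this form when $R\to\infty$ and $\rho=o(R^{1/(2\sigma+1)})$. If also $L\gg R^{1/\sigma}$ and $\rho^*\ll\rho\ll1$, their worst-case power at level $\alpha$ is at most $\alpha(1+o(1))$, although $G\to\infty$. This zone lies outside the claims made in [9].

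### 3.3 Asymptotics for arbitrary gain

For $r\ge0$ and $u\ge0$, put
$$h_r(u)=\frac12\max_{0\le w<1}\Big\{(1+r)wu+\log(1-w)+\frac{\log(1+rw)}r\Big\},\tag{3.6}$$
where the last term means $w$ if $r=0$. Define
$$H_r=\inf_{v\in V}\sum h_r(v_i^2),\qquad \Gamma=\inf_{r\ge0}\frac{L+rH_r}{1+r}.\tag{3.7}$$
Since $h_0=k$, the problem (2.1) of [9] is the member $r=0$ of this family.

**Theorem 3.3** *There is an absolute constant $C$ such that, for any alternative (1.3) and any $\alpha\in(0,1)$,*
$$\Gamma-17\sqrt\Gamma\ \le\ G\ \le\ \Gamma+C(1+\Gamma)^{2/3}\log(2+\Gamma).\tag{3.8}$$
*In particular, if $\alpha\to0$ and $\limsup K^2/L<1$, then*
$$\log\frac1{1-\beta(V,\alpha)}\sim\sup_{r\ge0}\frac r{1+r}(L-H_r).$$

We prove this in Section 5.5. No regularity of $(a_i)$ is required. We do not claim that the remainders in (3.8) are optimal.

**Corollary 3.1** *In the Sobolev case, uniformly over $0<\rho<R$ and $\alpha\in(0,1)$,*
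$$1+G\asymp1+\min\Big\{L,\ \ \rho\sqrt L,\ \ \rho^2\big(\sqrt{L/N}+L/N\big)\Big\}.$$
*If $N=o(\min(L,\rho\sqrt L))$, then $G\sim L-(\sqrt L-\rho/\sqrt2)_+^2$, as for a known signal of norm $\rho$.*

We prove this in Section 5.6.

### 3.4 Adaptive setting

Fix $\Sigma=[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1$, and fix $d>0$. Put $\ell=\log\log(RL)$. The quantity $\gamma$ increases continuously with $\rho$. Let $\rho(\sigma)$ be the radius at which $\gamma=d\ell$, and set
$$V(\Sigma)=\bigcup_{\sigma\in\Sigma}V(\rho(\sigma),R,\sigma).$$

**Theorem 3.4** *Let $R\ge1$, $\alpha\to0$ and $L/\ell\to\infty$. For each known $\sigma\in\Sigma$ the gain is $(d+o(1))\ell$. For unknown $\sigma$:*

*(1) if $d<1$, then $1-\beta(V(\Sigma),\alpha)\sim\alpha$;*

*(2) if $d\ge1$, then $G(V(\Sigma),\alpha)=(d-1+o(1))\ell$.*

We prove this in Section 5.7. The adaptive boundary $d=1$ is of order
$$\min\{(\zeta\ell^{2\sigma})^{1/(4\sigma+1)},\ (\zeta\ell^{\sigma})^{1/(2\sigma+1)}\}.$$
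In the first branch the exponent of $\ell$ is twice Spokoiny's. So the free adaptation found in [9] for small $\alpha$ does not extend to the comparison of power with level.

## 4 Some properties of extreme problems

From $k'(x)=x/(2(1+x))$ we have, for $x\ge0$ and $\theta\ge1$,
$$\frac{x^2}{4(1+x)}\le k(x)\le\frac{x^2}{2(1+x)},\qquad \theta k(x)\le k(\theta x)\le\theta^2k(x).\tag{4.1}$$

### 4.1 Extreme problem (3.2)

For $B>a_1^2$ let $c_i(B)=A(B)(1-a_i^2/B)_+$, where $A(B)$ is determined by $\sum k(c_i(B))=L$.

**Lemma 4.1** *There are $B>a_1^2$ and $\tau>0$ such that $c=c(B)$ and $u_i=\tau c_i/(1+c_i)$ satisfy $\sum u_i=\rho^2$ and $\sum a_i^2u_i=R^2$. This $c$ is the unique solution of (3.2), and*
$$\Gamma_0=\frac12\sum c_iu_i=\frac12\max_{B'>a_1^2}A(B')\Big(\rho^2-\frac{R^2}{B'}\Big),\qquad \tau L\le\Gamma_0.\tag{4.2}$$

**Proof.** Consider the mean of $a_i^2$ with weights proportional to $c_i(B)/(1+c_i(B))$. It is continuous in $B$, and equals $a_1^2$ for $B$ near $a_1^2$. The weights do not increase in $i$, and those with $a_i^2\le B/2$ are at least half of the first. So the mean tends to infinity with $B$, and equals $R^2/\rho^2$ for some $B$. Choose $\tau$ so that $\sum u_i=\rho^2$.

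For $v\in V$ and any $B'$ we have $\sum c_i(B')v_i^2\ge A(B')(\rho^2-R^2/B')$. For $B'=B$ the right side is $\sum c_iu_i$.

Conversely, $(\sqrt{u_i})\in V$ and $u_i=2\tau k'(c_i)$. By strict convexity, any admissible $c'\ne c$ satisfies
$$\sum(c_i'-c_i)u_i<2\tau\sum\big(k(c_i')-k(c_i)\big)\le0 .$$
This proves uniqueness and the equalities in (4.2). The inequality follows from (4.1). □

### 4.2 Extreme problem (3.2) in the Sobolev case

By (4.1), $J^{-1}(x)\asymp\sqrt x+x$, and both $F=J^{-1}$ and $F=\Psi_\sigma$ satisfy
$$\sqrt\theta\,F(x)\le F(\theta x)\le\theta F(x),\qquad\theta\ge1.\tag{4.3}$$
Comparing with $y=2$, we see that $\Psi_\sigma\asymp J^{-1}$ and that the maximum in (3.3) is attained in a bounded range of $y$. Also
$$J(A)\sim\frac{2\sigma^2A^2}{(2\sigma+1)(4\sigma+1)}\quad(A\to0),\qquad J(A)\sim\frac{\sigma A}{2\sigma+1}\quad(A\to\infty).$$
The two limiting maxima are attained at $y^{2\sigma}=4\sigma+1$ and $y^{2\sigma}=2\sigma+1$. This gives (3.4).

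**Lemma 4.2** *As $N\to\infty$, uniformly in $L$, we have $\Gamma_0\sim\gamma$. The solution $c$ has $O(N)$ nonzero terms, and $c_1=O(1+L/N)$.*

**Proof.** Write $B'=n^{2\sigma}$ in (4.2). Then $\rho^2-R^2/B'=\rho^2(1-(N/n)^{2\sigma})$, so only $n>N$ matters. Comparison of a monotone sum with its integral gives $0\le nJ(A)-L\le k(A)\le CJ(A)$. By (4.3),
$$A=(1+O(1/N))\,J^{-1}(L/n).$$
This proves $\Gamma_0\sim\gamma$ and the bound on $c_1\le A$. At the maximizing $n$,
$$\rho^2J^{-1}(L/N)\asymp\Gamma_0\le\rho^2A\le C\rho^2\sqrt{N/n}\;J^{-1}(L/N),$$
so $n=O(N)$. □

### 4.3 Extreme problem (3.7)

Throughout, $s=1+r$. The maximizer $w$ in (3.6) is the unique root of $u=w/((1-w)(1+rw))$, whose right side increases with $w$. With $t=w/(1-w)$ we have
$$u=\frac t{1+rw}=\frac{t(1+t)}{1+st},\qquad 1+st=\frac{1+rw}{1-w},\qquad t-u=rwu,\qquad u\le t\le su.\tag{4.4}$$
The function $h_r$ is convex, with $h_r(0)=0$ and $h_r'(u)=sw/2$. Put $f_r=rh_r/s$. Substitution and differentiation give
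$$f_r(u)=\frac{t-u}2+k(t)-\frac{k(st)}s,\qquad \frac{\partial f_r}{\partial u}=\frac{rw}2,\qquad\frac{\partial f_r}{\partial r}=\frac{k(st)}{s^2}.\tag{4.5}$$

**Lemma 4.3** *There are $r\ge0$ and a finitely supported $u$, with $\sum u_i=\rho^2$ and $\sum a_i^2u_i=R^2$, such that $\Gamma=L/s+\sum f_r(u_i)$. The corresponding $w_i$ do not increase in $i$, and*
$$\sum w_iv_i^2\ge\sum w_iu_i\quad\text{for all }v\in V.\tag{4.6}$$
*If $r>0$, then $\sum k(st_i)=L$. If $r=0$, then $\sum k(t_i)\ge L$.*

**Proof.** Since $h_r$ increases, we may minimize over $U=\{u\ge0:\sum u_i=\rho^2,\ \sum a_i^2u_i\le R^2\}$. This set is compact in $l^1$, and $\max_iu_i$ is bounded away from zero on it.

The function $L/s+\sum f_r(u_i)$ is lower semicontinuous in $(r,u)$. Taking $w=1/2$ in (3.6) shows that it tends to infinity with $r$, uniformly on $U$. So it attains its minimum. If the minimizing $r$ is zero, choose $u$ to minimize $\sum h_0(u_i)$.

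In either case $u$ solves the convex problem defining $H_r$. Slater's condition holds because $a_1\rho<R$. The Kuhn–Tucker theorem gives $w_i=(\lambda-\mu a_i^2)_+$ with $\lambda,\mu\ge0$. Here $\lambda>0$ since $u\ne0$, and $\mu>0$ since $w_i\to0$. Hence the support is finite, both constraints are equalities, and
$$\sum w_iv_i^2\ge\lambda\rho^2-\mu R^2=\sum w_iu_i\quad\text{on }V.$$
Finally, by (4.5) the derivative in $r$ at fixed $u$ is $s^{-2}(\sum k(st_i)-L)$. This gives the last two assertions. □

## 5 Proofs of Theorems

### 5.1 Two elementary facts

For a prior $\pi$, let $Z_\pi=\int(dP_v/dP_0)\,\pi(dv)$.

**Lemma 5.1** *(1) The test $\psi_c$ has level at most $\alpha$, and its power is nondecreasing in each $|v_i|$.*

*(2) If $\pi(V)=1$ and $\log Z_\pi\le g+\tau(\Lambda_c-L)$ for constants $g$ and $0<\tau\le1$, then $G\le g$.*

**Proof.** We have $E_0e^{\Lambda_c}=1$. Also $\psi_c$ is nondecreasing in each $X_i^2$, and $X_i^2$ is stochastically increasing in $|v_i|$. This proves (1). For a test of level $\alpha$, Hölder's inequality gives $E_0\psi Z_\pi\le e^{g-\tau L}\alpha^{1-\tau}=\alpha e^g$. This proves (2). □

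We also use the identity
$$E_v\exp\Big(\frac{bX_i^2}{2(1+b)}\Big)=\sqrt{1+b}\;e^{bv_i^2/2},\qquad b\ge0.\tag{5.1}$$
After tilting by this exponential, $X_i$ has the law $\mathcal N((1+b)v_i,1+b)$.

### 5.2 Proof of Theorem 3.1

#### 5.2.1 Lower bounds

Take $c,u,\tau$ from Lemma 4.1. Let $v_i=\pm\sqrt{u_i}$ with independent uniform signs. This prior is supported on $V$. Use $\cosh x\le e^{x^2/2}$, together with $\frac12\sum\log(1+c_i)=\frac12\sum c_i-L$ and $\tau c_i-u_i=c_iu_i$. We get
$$\log Z_\pi\le\frac12\sum u_i(X_i^2-1)=\Gamma_0+\tau(\Lambda_c-L).\tag{5.2}$$
If $\tau\le1$, Lemma 5.1 gives $G\le\Gamma_0$. If $\tau>1$, then $G\le L\le\Gamma_0$ by (4.2).

#### 5.2.2 Upper bounds

Put $\delta=\kappa^{1/3}$. Since $G\ge0$, we may assume $\delta\le1/32$. We use the test $\psi_{c'}$ with $c'=(1-\delta)c$. By Lemma 5.1 (1), after scaling $v$ down it suffices to consider vectors with $\sum c_iv_i^2=2\Gamma_0$.

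Let $\tilde P$ be $P_v$ tilted by $e^{\Lambda_{c'}}$. By (5.1),
$$\alpha^{-1}E_v\psi_{c'}\ge E_v\,e^{\Lambda_{c'}}\mathbf 1\{\Lambda_{c'}\le L\}=e^{(1-\delta)\Gamma_0}\,\tilde P(\Lambda_{c'}\le L).$$
Using (4.1) and $c_i'\le c_1$, we find
$$\tilde E\Lambda_{c'}=\sum k(c_i')+\tfrac12\sum c_i'(1+c_i')v_i^2\le(1-\delta+\kappa)L\le(1-\delta/2)L,$$
$$\widetilde{\operatorname{Var}}\,\Lambda_{c'}=\tfrac12\sum c_i'^2+\sum c_i'^2(1+c_i')v_i^2\le2(1+c_1)L+2(1+c_1)^2\Gamma_0\le4\kappa L^2 .$$
By Chebyshev's inequality, $\tilde P(\Lambda_{c'}>L)\le16\delta$. Therefore
$$G\ge(1-\delta)\Gamma_0+\log(1-16\delta)\ge\Gamma_0-32\delta(1+\Gamma_0).\qquad\square$$

### 5.3 Proof of Theorem 3.2

By Lemma 4.2, $\Gamma_0\sim\gamma$ and $\kappa\le C(1+\gamma)(1/L+1/N)\to0$. So (1) follows from Theorem 3.1.

Since $L/N=(\rho/\zeta)^{1/\sigma}$, we have
$$\gamma\asymp\big(\rho^{4\sigma+1}/\zeta\big)^{1/(2\sigma)}+\big(\rho^{2\sigma+1}/\zeta\big)^{1/\sigma}.$$
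Let $\rho=b\rho^*$ with $b\asymp1$. Then $\gamma\asymp1$ and $N\ge b^{-1/\sigma}(R^2L)^{1/(2\sigma+1)}\to\infty$. Hence (1) gives (2).

The ratio $\gamma/\rho^2$ increases with $\rho$. So at $\rho=b\rho^*$ we have $\gamma\le Cb^2$ for $b\le1$, and $\gamma\ge b^2/C$ for $b\ge1$. Also $G$ is nondecreasing in $\rho$. Applying (2) with fixed $b$, and then letting $b\to0$ or $b\to\infty$, proves sufficiency in (3). Necessity follows by passing to subsequences along which $\rho/\rho^*$ converges in $[0,\infty]$. □

### 5.4 Proof of Proposition 3.1

Denote the weights by $w_i$. Take $j=\lfloor N\rfloor$ and $v=\rho e_j\in V$, where $e_j$ is the $j$th unit vector. If $w_j=0$, the power at $v$ equals the size. Otherwise $w_2\to1$, and $\theta=w_j/w_2$ is bounded away from 1 because $n=O(N)$.

Put $F(y)=P_0(\sum_{i\ne j}w_iX_i^2>T-y)$. Given the polar angle of $(X_1,X_2)$, the variable $w_1X_1^2+w_2X_2^2$ is exponential with mean at least $2w_2$. Hence $F(y)e^{-y/(2w_2)}$ is nonincreasing.

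Under $P_0$, the density of $X_j$ given rejection is proportional to $e^{-x^2/2}F(w_jx^2)$. This is the $\mathcal N(0,1/(1-\theta))$ density times a nonincreasing function of $x^2$. Since $\cosh\rho x$ increases with $x^2$,
$$\frac{E_v\psi}{E_0\psi}=E_0\big(e^{-\rho^2/2}\cosh\rho X_j\mid\psi=1\big)\le\exp\frac{\theta\rho^2}{2(1-\theta)}.\qquad\square$$

### 5.5 Proof of Theorem 3.3

#### 5.5.1 Lower bounds

The gain is nondecreasing in $L$, because multiplying a test by a constant preserves its ratio of power to level. The value $\Gamma$ is continuous and nondecreasing in $L$. It tends to infinity with $L$, since $H_r\to\infty$ as $r\to\infty$. So it suffices to treat $\Gamma$ above a large absolute constant.

Take $r,u$ from Lemma 4.3. If $r=0$, then $\Gamma=L\ge G$. Let $r>0$. By (4.5) and $\sum k(st_i)=L$,
$$\Gamma=\sum\Big(\frac{t_i-u_i}2+k(t_i)\Big),\qquad \sum k(t_i)\le\Gamma\le\sum t_i\le\rho^2+2\Gamma.\tag{5.3}$$

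Put $T=\Gamma^{1/3}$, $I=\{i:0<t_i\le T\}$, $I'=\{i:t_i>T\}$ and $D^2=\sum_Iu_i^2$. By (4.1),
$$D^2\le\sum_It_i^2\le8T\Gamma,\qquad\sum_{I'}t_i\le8\Gamma .$$
By (4.4), $u_i\le T(1+T)/(1+sT)\le2T/s$ on $I$, and $s\rho^2\ge\sum t_i\ge\Gamma$. Thus $D^2\le2T\rho^4/\Gamma$, and $D/\rho^2$ is small. Set $\theta=\rho^2/(\rho^2-25D)$. Then
$$(\theta-1)\sum t_i\le\frac{50D}{\rho^2}(\rho^2+2\Gamma)\le C\sqrt{T\Gamma}.\tag{5.4}$$

*The prior.* Take independent $\eta_i$, standard Gaussian for $i\in I$ and uniform on $\{-1,1\}$ for $i\in I'$. Put $g_i=\sqrt{u_i}\,\eta_i$, with $g_i=0$ off $I\cup I'$. Let $\Omega$ be the event
$$\sum(a_i^2-R^2/\rho^2)g_i^2\le0,\qquad |g|^2\ge\rho^2-25D,\qquad\sum_It_i(\eta_i^2-1)\le25\sqrt{8T\Gamma}.$$

The first sum has the form $Y=\sum_Ib_i(\eta_i^2-1)$, so $EY^4\le15(EY^2)^2$. By Hölder's inequality and $EY=0$,
$$(EY^2/15)^{1/2}\le E|Y|=2EY_-\le2\big(EY^2\,P(Y\le0)\big)^{1/2}.$$
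Hence $P(Y\le0)\ge1/60$, which also holds if $Y\equiv0$. By Chebyshev's inequality, each of the other two conditions fails with probability at most $2/625$. So $P(\Omega)\ge1/100$.

Let $\pi$ be the law of $v=\rho g/|g|$ given $\Omega$. Then $\pi(V)=1$ and $v_i^2\le\theta g_i^2$.

*The likelihood ratio.* The event $\Omega$ does not involve the signs of the $g_i$. Therefore, with expectation over $\eta$ only,
$$Z_\pi\le100\,e^{-\rho^2/2}\,E\Big[\mathbf 1_\Omega\prod\cosh(\sqrt\theta\,g_iX_i)\Big].$$
Bound $\mathbf 1_\Omega$ by $\exp\big(C\sqrt{T\Gamma}-\frac12\sum_It_i(\eta_i^2-1)\big)$. The expectation then factorizes. For the factors in $I$ and in $I'$ we use, respectively,
$$E\big[\cosh(b\eta)e^{-t(\eta^2-1)/2}\big]=\exp\Big(k(t)+\frac{b^2}{2(1+t)}\Big),\qquad \cosh b\le\exp\Big(\frac{1+t}2+\frac{b^2}{2(1+t)}\Big).$$
The second exponent exceeds the first by $\frac12(1+\log(1+t))$. Summed over $I'$, this excess is at most $4\Gamma(1+\log(1+T))/T$. Consequently
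$$\log Z_\pi\le C\Gamma^{2/3}\log\Gamma+\sum k(t_i)-\frac{\rho^2}2+\frac\theta2\sum\frac{u_iX_i^2}{1+t_i}.$$

For $c_i=st_i$, relations (4.4) and $\sum k(c_i)=L$ give
$$\frac12\sum\frac{u_iX_i^2}{1+t_i}=\frac{\Lambda_c-L}s+\frac12\sum t_i .$$
With (5.3) and (5.4) we obtain
$$\log Z_\pi\le\Gamma+C\Gamma^{2/3}\log\Gamma+\frac\theta s(\Lambda_c-L).$$
If $\theta\le s$, apply Lemma 5.1 (2). If $\theta>s$, then $G\le L\le s\Gamma\le\theta\Gamma\le\Gamma+C\Gamma^{2/3}$ by (5.3) and (5.4). This proves the right inequality in (3.8).

#### 5.5.2 Upper bounds

We may assume $\Gamma\ge256$. We construct a curve of tests indexed by $r$ and show that the appropriate $r$ depends on $v$ through a single number $q\in[0,1]$. Averaging over a grid of values of $q$ then costs only $O(\log\Gamma)$.

*A curve of tests.* Mark the objects of Lemma 4.3 with a star. Put $\omega_i=w_i^*/w_1^*\in[0,1]$ and $W=\sum\omega_iu_i^*$. For each $r\ge0$ take $w_i=\lambda\omega_i$ and define $t_i,u_i$ by (4.4), where $\lambda=\lambda(r)\in(0,1)$ solves $\sum\omega_iu_i=W$.

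This sum increases from 0 to $\infty$ with $\lambda$ and decreases with $r$. So $\lambda(r)$ is well defined, smooth and increasing. Let
$$\Gamma(r)=L/s+\sum f_r(u_i).$$
Since $\sum w_i\,du_i/dr=0$, relation (4.5) gives $\Gamma'(r)=s^{-2}(\sum k(st_i)-L)$. The sum here increases with $r$. By Lemma 4.3, $r^*$ is therefore a global minimum:
$$\Gamma(r)\ge\Gamma(r^*)=\Gamma\quad\text{for all }r\ge0.\tag{5.5}$$

Let $\psi^{(r)}=\psi_c$ with $c_i=st_i$. By (4.6) and Lemma 5.1 (1), it suffices to bound the power at vectors $v$ with $\sum\omega_iv_i^2=W$. For such $v$ put $q=W^{-1}\sum\omega_i^2v_i^2\in[0,1]$.

*A formula for the power.* Set
$$Y=\frac{\Lambda_c-L}s=\frac12\sum\frac{w_iX_i^2}{1+rw_i}-\frac1s\Big(L+\frac12\sum\log(1+st_i)\Big).$$
We have $r\sum w_iv_i^2=r\sum w_iu_i=\sum(t_i-u_i)$. So (5.1) with $b=rw_i$, together with (4.4) and (4.5), gives $E_ve^{L+rY}=e^{\Gamma(r)}$. Let $\tilde P$ be $P_v$ tilted by $e^{rY}$. Since $\psi^{(r)}=\min(1,e^{sY})$,
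$$\alpha^{-1}E_v\psi^{(r)}=e^{\Gamma(r)}\,\tilde E\,e^{\min(Y,-rY)}.\tag{5.6}$$

The tilted mean of $Y$ is
$$m(r,q)=\frac12\sum w_i+\frac{\lambda W}2(1+r\lambda q)-\frac1s\Big(L+\frac12\sum\log(1+st_i)\Big).$$
Put $S=s\lambda W=s\sum w_iu_i$, so that $S\ge\sum w_it_i$. Since $-w-\log(1-w)\le wt/2$,
$$\Gamma(r)+m(r,q)=\frac S2+\frac{r\lambda^2Wq}2+\frac12\sum\big(w_i+\log(1-w_i)\big)\ge\frac S4 .\tag{5.7}$$
Moreover,
$$\widetilde{\operatorname{Var}}\,Y=\frac12\sum w_i^2+\sum w_i^2(1+rw_i)v_i^2\le\frac{3S}2,\qquad|m(r,q)-m(r,q')|\le\frac S2|q-q'|.\tag{5.8}$$

*Choice of $r$.* Put $\delta=\Gamma^{-1/2}\le1/16$, $M=\lceil1/\delta\rceil$ and $q_j=j/M$ for $j=1,\dots,M$.

As $r\to\infty$, we have $S\to\infty$. Also $m(r,q_j)$ stays bounded below, because $t_i\le sW/\omega_i$ on the finite support of $\omega$. By (5.7), $m(r,q_j)+8\delta\Gamma(r)\to\infty$. Let $r_j$ be the least $r\ge0$ at which this continuous function is nonnegative.

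Given $v$, choose $j$ with $|q-q_j|\le\delta$ and put $r=r_j$. We claim that
$$\tilde P\big(\min(Y,-rY)\ge-16\delta\Gamma(r)\big)\ge5/6.\tag{5.9}$$

If $r>0$, then $m(r,q_j)=-8\delta\Gamma(r)$, and $S\le4\Gamma(r)$ by (5.7). By (5.8), $\tilde EY$ is within $2\delta\Gamma(r)$ of $-8\delta\Gamma(r)$. By (5.8) and (5.5), the variance is at most $6\Gamma(r)\le6\delta^2\Gamma(r)^2$. Chebyshev's inequality gives $-16\delta\Gamma(r)\le Y\le0$ with probability at least $5/6$.

If $r=0$, then $\Gamma(r)=L$, and $m=\tilde EY$ does not depend on $q$. We have $m\ge-8\delta L$ and $\widetilde{\operatorname{Var}}\,Y\le6(L+m)$. Also $\delta L\ge\sqrt L\ge16$. So with probability at least $5/6$,
$$Y\ge m-6\sqrt{m_+}-6\sqrt L\ge\min(-8\delta L,-9)-6\delta L=-14\delta L.$$
This proves (5.9).

By (5.5), (5.6) and (5.9), the level-$\alpha$ test $M^{-1}\sum_j\psi^{(r_j)}$ shows that
$$G\ge(1-16\delta)\Gamma-\log(6M/5)\ge\Gamma-17\sqrt\Gamma .$$

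For the last assertion of the theorem, note that $t\le su$ implies $h_r'\le s^2k'$. Hence $H_r\le s^2K^2$. If $\limsup K^2/L<1$, a small fixed $r$ shows that $L-\Gamma\asymp L$. The remainders in (3.8) are $o(L)$, so $L-G\sim L-\Gamma$. □

### 5.6 Proof of Corollary 3.1

Put $\Gamma^{(n)}(E)=\inf_r\{L/s+nf_r(E/n)\}$. For $v\in V$ and $0<\delta<1$, the first $n(\delta)=\lceil\delta^{-1/(2\sigma)}N\rceil$ coordinates have squared norm at least $(1-\delta)\rho^2$. Also $V$ contains the vector of norm $\rho$ spread evenly over the first $\lfloor N\rfloor$ coordinates. Since $f_r$ is convex and nondecreasing,
$$\Gamma^{(n(1/2))}(\rho^2/2)\le\Gamma\le\Gamma^{(\lfloor N\rfloor)}(\rho^2).$$

Let $u=E/n$ and $c=k^{-1}(L/n)\asymp\sqrt{L/n}+L/n$. We evaluate $\Gamma^{(n)}(E)$ by (4.5). If $u\ge c$, the infimum is attained at $r=0$ and equals $L$, while $Ec\ge L$ and $E\ge L$.

If $u<c$, it is attained where $st=c$. Then $t(1+t)=u(1+c)$ and $t\le c$. By (4.1),
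$$\Gamma^{(n)}(E)=n\Big(\frac{t(c-t)}{2(1+c)}+k(t)\Big)\asymp\frac{ntc}{1+c}\asymp\min(Ec,\sqrt{EL}).$$
Since $\Gamma^{(n)}\le L$, in both cases $\Gamma^{(n)}(E)\asymp\min(L,\sqrt{EL},Ec)$. Now (3.8) gives the first assertion.

For the second, let
$$\Gamma_1=\inf_{r\ge0}\,(L/s+r\rho^2/2)=L-(\sqrt L-\rho/\sqrt2)_+^2\asymp\min(L,\rho\sqrt L).$$
By (4.5), $f_r(u)\le ru/2$. Taking $w=1-\delta$ in (3.6) gives $2f_r(u)\ge(1-\delta)ru+\log\delta$. Hence
$$(1-\delta)^2\,\Gamma_1-\tfrac12n(\delta)\log\delta^{-1}\le\Gamma\le\Gamma_1.$$
If $N=o(\Gamma_1)$, then $\Gamma\sim\Gamma_1\to\infty$, and (3.8) applies. □

### 5.7 Proof of Theorem 3.4

The equation $\gamma=d\ell$ implies $R^2N^{-2\sigma}(\sqrt{L/N}+L/N)\asymp\ell$. Therefore, uniformly on $\Sigma$,
$$\log N(\sigma)=\max\Big\{\frac{\log(R^4L/\ell^2)}{4\sigma+1},\ \frac{\log(R^2L/\ell)}{2\sigma+1}\Big\}+O(1).\tag{5.10}$$
Both numerators are of order $e^\ell$. In particular $N(\sigma)/\ell\to\infty$, and Theorem 3.2 (1) gives the assertion for known $\sigma$.

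#### 5.7.1 Lower bounds

*The prior.* Fix a small $\delta>0$. Take $M=\lfloor e^\ell/\ell\rfloor$ equally spaced points $\sigma^{(j)}$ running from $\sigma_1$ down to $\sigma_0$. By (5.10), the dimensions $N_j=N(\sigma^{(j)})$ satisfy $N_j/N_{j-1}\to\infty$ uniformly in $j$.

Apply Lemma 4.1 to $V(\rho(\sigma^{(j)}),(1-\delta)R,\sigma^{(j)})$. Denote the resulting $u,\tau,\Gamma_0$ by $u^{(j)},\tau_j,\Gamma_{0,j}$. By Lemma 4.2 and (4.3), the support of $u^{(j)}$ has length $n_j=O(N_j)$, and eventually
$$\Gamma_{0,j}\le g:=(1+C\delta)d\ell.$$

Shift $u^{(j)}$ to the right by $m_j=\sum_{l<j}n_l=o(N_j)$, so that the supports become disjoint. For $\sigma=\sigma^{(j)}$ we have $(i+m)^{2\sigma}\le(1+\delta)i^{2\sigma}+C_\delta m^{2\sigma}$. Hence, eventually,
$$\sum_i(i+m_j)^{2\sigma}u_i^{(j)}\le(1+\delta)(1-\delta)^2R^2+C_\delta R^2(m_j/N_j)^{2\sigma}\le R^2.$$
The random-sign priors built on the shifted sequences are thus supported on $V(\Sigma)$. Their likelihood ratios $Z_j$ are independent under $P_0$, with mean 1.

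Put $s_j=1/\tau_j$. By (4.2), $s_j\ge L/g\to\infty$. By (5.2),
$$\log Z_j\le U_j:=\frac12\sum_iu_i^{(j)}(X_{i+m_j}^2-1),\qquad \log E_0e^{s_jU_j}\le s_jg-L.\tag{5.11}$$

Consider a test $\psi$ of level $\alpha$. Increasing it if necessary, assume $E_0\psi=\alpha$. Define a probability measure by $dQ=\alpha^{-1}\psi\,dP_0$, so that $Q\le e^LP_0$. The worst-case power of $\psi$ is at most $\alpha M^{-1}\sum E_QZ_j$.

*Truncation.* Let $B=e^{(1+\delta)g}$. By (5.11) and $L/\ell\to\infty$,
$$E_QZ_j\mathbf 1\{Z_j>B\}\le e^LB^{1-s_j}E_0Z_j^{s_j}\le Be^{-\delta gs_j}\le Be^{-\delta L}\to0.\tag{5.12}$$

*The truncated sum.* For bounded functions $F_j$ of $Z_j$ and $\theta>0$, Jensen's inequality and independence give
$$\theta\,E_Q\sum F_j\le L+\sum\log E_0e^{\theta F_j}.\tag{5.13}$$

If $L\le\ell^6$, take $F_j=\min(Z_j,B)$ and $\theta=1/(\ell B)$. Then $\log E_0e^{\theta F_j}\le\theta e^{1/\ell}$, and (5.13) gives
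$$E_Q\sum\min(Z_j,B)\le Me^{1/\ell}+\ell^7B.\tag{5.14}$$

Now let $L>\ell^6$. The function $z\mapsto\log E_0e^{zU_j}$ is a power series with nonnegative coefficients that starts at $z^2$. By (5.11), it is at most $z^2g/s_j\le z^2g^2/L$ for $0\le z\le s_j$. Taking $z=L/(2\ell g^2)$ gives
$$P_0(Z_j>e^{1/\ell})\le e^{-2\theta},\qquad\theta=\frac L{8\ell^2g^2}\ge\frac{\ell^2}C.$$
Apply (5.13) with this $\theta$ to $F_j=\mathbf 1\{Z_j>e^{1/\ell}\}$. We get $E_Q\sum F_j\le(L+Me^{-\theta})/\theta=O(\ell^4)$. So (5.14) eventually holds in this case too.

By (5.12) and (5.14),
$$e^{G(V(\Sigma),\alpha)}\le1+o(1)+\frac{\ell^7B}M,\qquad \log\frac{\ell^7B}M=\big((1+\delta)(1+C\delta)d-1+o(1)\big)\ell .$$
Since $\delta$ is arbitrary, this proves (1) and the inequality "$\le$" in (2).

#### 5.7.2 Upper bounds

Divide $\Sigma$ into $M=\lceil\ell e^\ell\rceil$ equal intervals. In one such interval, let $\sigma'$ be the left endpoint, and let $\rho'=\rho(\sigma)$ be the least radius, attained at $\sigma$. All alternatives from this interval lie in $V(\rho',R,\sigma')$.

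Replacing $\sigma$ by $\sigma'$ at the fixed radius $\rho'$ multiplies $\log N$ by $1+O(1/M)$. By (5.10), it multiplies $N$ by $1+o(1)$. Also $\Psi_{\sigma'}/\Psi_\sigma\to1$ uniformly in the argument, because
$$1\le\frac{1-x^{2\sigma}}{1-x^{2\sigma'}}\le\frac\sigma{\sigma'},\qquad0<x<1 .$$
By (4.3), the alternative $V(\rho',R,\sigma')$ has $\gamma=(d+o(1))\ell$. Theorem 3.2 (1) provides a level-$\alpha$ test with power at least $\alpha e^{(d-o(1))\ell}$ on it, uniformly over the intervals. The average of these $M$ tests has level $\alpha$ and shows that
$$G(V(\Sigma),\alpha)\ge(d-o(1))\ell-\log M=(d-1-o(1))\ell.\qquad\square$$

## References

[1] Bayarri, M.J., Benjamin, D.J., Berger, J.O. and Sellke, T.M. Rejection odds and rejection ratios: a proposal for statistical practice in testing hypotheses. J. Math. Psychology, v. 72 (2016), 90–103.

[2] Bruno, R., Vandenbroucque, A. and Esposito, A.R. A finite-sample strong converse for binary hypothesis testing via (reverse) Rényi divergence. arXiv:2601.09550 (2026).

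[3] Ermakov, M.S. Minimax detection of a signal in a Gaussian white noise. Theory Probab. Appl., v. 35 (1990), 667–679.

[4] Ermakov, M.S. Nonparametric hypothesis testing with small type I or type II error probabilities. Problems Inform. Transmission, v. 44 (2008), 119–137.

[5] Ermakov, M.S. Nonparametric signal detection with small type I and type II error probabilities. Stat. Inference Stoch. Process., v. 14 (2011), 1–19.

[6] Gallager, R.G. A simple derivation of the coding theorem and some applications. IEEE Trans. Inform. Theory, v. 11 (1965), 3–18.

[7] Han, T.S. and Kobayashi, K. The strong converse theorem for hypothesis testing. IEEE Trans. Inform. Theory, v. 35 (1989), 178–180.

[8] Ingster, Yu.I. and Suslina, I.A. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Lecture Notes in Statistics, v. 169, Springer, New York, 2003.

[9] Ingster, Yu.I. and Suslina, I.A. Minimax nonparametric hypothesis testing for small type I errors. WIAS Preprint No. 867, Berlin, 2003.

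[10] Ji, P. and Nussbaum, M. Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162 (2012).

[11] Kim, I. High-confidence minimax testing with prescribed errors. arXiv:2606.31593 (2026).

[12] Mosonyi, M., Szilágyi, Z. and Weiner, M. On the error exponents of binary state discrimination with composite hypotheses. arXiv:2011.04645 (2020).

[13] Ramdas, A. and Manole, T. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611 (2023).

[14] Spokoiny, V.G. Adaptive hypothesis testing using wavelets. Ann. Statist., v. 24 (1996), 2477–2498.

[15] Tomamichel, M. and Hayashi, M. Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. arXiv:1511.04874 (2015).
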